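\documentclass{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers,sort&compress]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\begin{frontmatter}
\title{Sharp Wasserstein and type I error bounds for Fisher's combination of independent discrete p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contador and Wu calibrate Fisher's combination of discrete p-values by a moment-matched gamma distribution. They state that it is the closest gamma distribution in the Wasserstein metric, and they show that the resulting test is asymptotically consistent. We prove that the matched distribution is never the closest one, but that for $n$ identically distributed p-values it is optimal up to a factor $1+O(1/n)$. We then determine its accuracy at every sample size $n\ge2$. Let $\rho$ be the variance of Lancaster's mean-value statistic divided by that of $\chi^2_{2n}$. Over all independent discrete p-values with given $n$ and $\rho$, the largest standardized Wasserstein distance to the gamma family and the largest error in the size of the test both have order $\min(1,\eps)$, where $\eps=\{(1-\rho)/(n\rho)\}^{1/2}\log(e/\rho)$. No other choice of critical values improves this order. For the size, the exact asymptotic constant is $\sqrt{3/(2\pi)}$ as $\rho\to1$ and $2/(3\sqrt{2\pi})$ as $\rho\to0$. We also bound the relative error at small significance levels. The finite-sample upper bounds extend to the mid-p and the unadjusted Fisher statistics.
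\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Challenges in calibrating a combination of discrete p-values}

Fisher's method \citep{Fisher} tests a global null hypothesis by referring $T_n=-2\sum_{j=1}^n\log P_j$ to the $\chi^2_{2n}$ distribution. This is exact for independent uniform p-values. The p-values obtained from counts, contingency tables or rare genetic variants are discrete, and for them the test can be very conservative.

A discrete p-value $P$ takes finitely or countably many values, and under the null hypothesis $\P(P\le u)=u$ at each of them. Let $P^-$ be $P$ minus the null probability of its observed value. Lancaster \citep{Lancaster} replaced $-2\log P$ by the mean-value-$\chi^2$ or the median-value-$\chi^2$ (mid-p) statistic,
\begin{equation}\label{eq:scores}
\ddot Z=\frac{1}{P-P^-}\int_{P^-}^{P}(-2\log u)\,du,\qquad
\tilde Z=-2\log\frac{P^-+P}{2},
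\end{equation}
which give the combinations $S_n=\sum_j\ddot Z_j$ and $\tilde S_n=\sum_j\tilde Z_j$.

Contador and Wu \citep{CW23} showed that $\ddot Z$ is the adjustment closest to $\chi^2_2$ in the quadratic Wasserstein distance $W_2$. They proposed to refer $S_n$ and $\tilde S_n$ to gamma distributions with matching mean and variance, and supported the proposal by two results. Their Theorem 4.1 asserts that moment matching minimizes $W_2$ over the gamma family. Their Propositions 1 and 2 show that, at a fixed level $\alpha$, the size of the test tends to $\alpha$ for identically distributed p-values or under a Lyapunov condition. In \citep{CW25} they extended the procedure to other combination rules. For one p-value they bounded the distance to the matched gamma distribution by a multiple of $\sqrt{1-\rho}$, where
\[
\rho=\Var(S_n)/\Var(\chi^2_{2n})
\]
is the variance ratio. On the strength of this bound and of simulations, they recommended $\rho$ as a guide to type I error control.

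These results do not say how far the size is from $\alpha$ for given $n$ and $\rho$, or how small $\alpha$ may be. The finite-sample bounds of \citep{RHL} for mid-p-values guarantee a conservative test but do not measure its accuracy. The Berry--Esseen theorem and its $W_2$ version \citep{Rio} pass through the normal distribution. Their bounds therefore stay of order $n^{-1/2}$ as the p-values become continuous, although the gamma approximation becomes exact.

Bounds that vanish when the summands approach the target go back to Zolotarev \citep{Zolotarev}. The closest precedent we know for our absolute error bound is due to Mattner \citep{Mattner}. It concerns $n\ge2$ identically distributed summands and a normal target, and is linear in two Zolotarev distances. For a moment-matched gamma target, Bailly et al.\ \citep{BRSS} give explicit bounds when the summands are themselves gamma variables. Their Kolmogorov bound decreases as the inverse fourth root of the shape parameter.

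\subsection{Contributions of this work}

Our first contribution is to correct the optimality theorem and make it quantitative. For every nondegenerate discrete statistic, some gamma distribution is strictly closer than the matched one. However, for $S_n$ the relative gain is at most of order $\log^2(e/\rho)/(n\rho)$. The distance itself is at most a constant times $\sqrt{1-\rho}\,\log(e/\rho)$, whatever the value of $n$. In comparison, applying the bound of \citep{CW25} to each of $n$ identically distributed summands gives $\sqrt{n(1-\rho)}$.

Secondly, we determine the worst-case accuracy of the test. Let $\mathcal E(n,\rho)$ be the supremum of the absolute difference between the size and the nominal level, over all levels and all $n$ independent discrete p-values with variance ratio $\rho$. For all $n\ge2$ and $0<\rho<1$, up to absolute constants,
\begin{equation}\label{eq:law}
\mathcal E(n,\rho)\asymp\min(1,\eps),\qquad
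\eps=\sqrt{\frac{1-\rho}{n\rho}}\;\log\frac e\rho .
\end{equation}
The standardized Wasserstein distance to the gamma family obeys the same law. We find the exact constant in \eqref{eq:law} at both ends of the range of $\rho$. Geometric p-values attain all the lower bounds. This gives the criterion of \citep{CW25} a precise form.

Our third contribution concerns the small levels used in large-scale testing. The ratio of the size to $\alpha$ is $1+O(\eps\log^{3/2}(e/\alpha))$ in an explicit range of $\alpha$, and the exponent $3/2$ is optimal.

All proofs are in the Appendix. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. All probabilities are computed under the global null hypothesis.

\section{Measuring discreteness with the Wasserstein metric}\label{sec:setup}

For real random variables, $W_2$ is the $L^2(0,1)$ distance between the quantile functions. It is also the smallest $L^2$ distance over all couplings, and the monotone coupling attains it. We halve all statistics, so that $\chi^2_2$ becomes a standard exponential variable $E$.

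The upper bounds apply to any independent variables $X_1,\dots,X_n$, not all constant, such that
\begin{equation}\label{eq:A}
X_j\ge0\qquad\text{and}\qquad \P(X_j>x)\le e^{1-x}\quad(x\ge0).
\end{equation}
Condition \eqref{eq:A} places no restriction on the p-values. Indeed, each of $-\log P_j$, $\tilde Z_j/2$ and $\ddot Z_j/2$ lies between $0$ and $1-\log P_j$, and $\P(P_j\le u)\le u$ for all $u$. For $\ddot Z_j/2$, note that $1-\log P_j$ is the average of $-\log u$ over $(0,P_j]$. Continuous p-values may be included as well.

Put $S=\sum_jX_j$, $\mu=\E S$ and $\sigma^2=\Var(S)$. The matched gamma variable, written with shape and scale, is
\begin{equation}\label{eq:Y}
Y\sim\Gam(k,\beta),\qquad k=\mu^2/\sigma^2,\qquad\beta=\sigma^2/\mu .
\end{equation}
With $w_j=W_2(X_j,E)$, our bounds are expressed through
\begin{equation}\label{eq:param}
w^2=\frac1n\sum_{j=1}^nw_j^2,\qquad
\rho=\frac{\sigma^2}n,\qquad
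\ell=1+\max\{0,-\log\rho\},\qquad
\eps=\frac{w\ell}\sigma .
\end{equation}

We call $X_j=\ddot Z_j/2$ the \emph{mean-value case}. Take a uniform variable $U$, let $(P_j^-,P_j]$ be the interval that contains it, and put $E=-\log U$. This coupling is monotone and $X_j=\E(E\mid P_j)$. Hence $w_j^2=1-\Var(X_j)$, which is Corollary 4 of \citep{CW23}. In the mean-value case, therefore,
\begin{equation}\label{eq:mv}
\mu=n,\qquad\beta=\rho,\qquad k=n/\rho,\qquad w^2=1-\rho,
\end{equation}
and the definitions of $\eps$ in \eqref{eq:law} and \eqref{eq:param} agree.

\section{Optimality of the moment-matched gamma distribution}\label{sec:opt}

\subsection{A general statistic}

Let $\cF$ be the gamma family and $W_2(X,\cF)=\inf_{Y'\in\cF}W_2(X,Y')$. Theorem \ref{thm:proj} bounds the effect of moment matching from both sides.

\begin{theorem}\label{thm:proj}
Let $X\ge0$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and suppose that it is not gamma distributed. Let $Y$ be as in \eqref{eq:Y} and $d=W_2(X,Y)/\sigma$. Then
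\[
1-C\Big(d^2+\frac1k\Big)\le\frac{W_2^2(X,\cF)}{W_2^2(X,Y)}\le1-\frac{d^2}{4(k+1)}<1 .
\]
Moreover, any minimizer $Y^*\in\cF$ satisfies $\E(Y^{*2})=\E(X^2)-W_2^2(X,Y^*)$.
\end{theorem}

The strict inequality shows that Theorem 4.1 of \citep{CW23} fails for every nondegenerate discrete $X$. It comes from projecting onto a ray, the argument used for the Gaussian family by Wang and Wei \citep{WW}. For example, let $X$ equal $0$ or $2$ with equal probability, so that $Y=E$. Then $W_2^2(X,E)=2-2\log2\approx0.614$, whereas $W_2^2(X,tE)=2-2t^2\approx0.567$ for $t=(1+\log2)/2$.

It would be a mistake to repair the procedure by using an exact minimizer for each summand. By the last assertion, $Y^*$ has the wrong mean or the wrong variance. Suppose that a sum of $n$ independent copies of $X$ were referred to the sum of $n$ independent copies of $Y^*$. By the central limit theorem, the size would not tend to $\alpha$ for any $\alpha\ne1/2$.

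\subsection{The combination statistic}

For a combination of many p-values, both $d$ and $1/k$ are small. Moment matching is then nearly optimal.

\begin{theorem}\label{thm:W}
Under \eqref{eq:A}, for every $n\ge1$,
\[
W_2(S,Y)\le Cw\ell
\qquad\text{and}\qquad
W_2^2(S,\cF)\ge\Big(1-\frac{C\ell^2}{n\rho}\Big)W_2^2(S,Y).
\]
\end{theorem}

Thus, up to the factor $\ell$, the whole sum is as close to its gamma approximation as an average summand is to $E$.

\section{Accuracy of the testing procedure}\label{sec:test}

\subsection{Combining arbitrary independent p-values}

Define the critical value $x_\alpha$ by $\P(Y\ge x_\alpha)=\alpha$. The test rejects when $S\ge x_\alpha$. Its largest error in size is
\[
\Delta=\sup_{0<\alpha<1}|\P(S\ge x_\alpha)-\alpha|,
\]
which is the Kolmogorov distance between $S$ and $Y$.

\begin{theorem}\label{thm:size}
Assume \eqref{eq:A} and let $n\ge2$.
\begin{itemize}
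\item[(i)] $\Delta\le C\eps$.
\item[(ii)] Put $L=\log(e/\alpha)$. If $e^{-cn}\le\alpha<1$ and $\eps L^{3/2}\le c$, then
\[
\left|\frac{\P(S\ge x_\alpha)}\alpha-1\right|\le C\eps L^{3/2}.
\]
\end{itemize}
\end{theorem}

Theorem \ref{thm:size} covers $T_n$, $\tilde S_n$ and $S_n$. When $\rho$ is bounded away from zero it gives $\Delta=O(w/\sqrt n)$. The distance $w$ that is minimized by the adjustment of \citep{CW23} therefore enters the bound on the error in size linearly.

The condition $n\ge2$ is needed. Take a single p-value with an atom of small mass $h$ at $1$ and all other atoms much smaller. In the mean-value case $\eps$ has order $h^{3/2}$, while $\Delta\ge h/2$.

\subsection{The worst case for the mean-value statistic}

Let $\mathcal P(n,\rho)$ be the class of all $n$-tuples of independent discrete p-values with $\Var(S_n)=4n\rho$. With $S=S_n/2$, define
\[
\mathcal E(n,\rho)=\sup_{\mathcal P(n,\rho)}\Delta,\qquad
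\mathcal W(n,\rho)=\sup_{\mathcal P(n,\rho)}\frac{W_2(S,\cF)}\sigma .
\]

For $h>0$, the geometric statistic $K=\lfloor E/h\rfloor$ has the right-tailed p-value $P=e^{-hK}$. We call it the \emph{geometric p-value}. By the lack of memory of $E$, the variable $\ddot Z/2=\E(E\mid K)$ equals $hK$ plus a constant. Its variance is
\begin{equation}\label{eq:rhoh}
\rho(h)=\Big(\frac{h/2}{\sinh(h/2)}\Big)^2,
\end{equation}
which decreases continuously from $1$ to $0$. Hence every class $\mathcal P(n,\rho)$ contains independent, identically distributed (i.i.d.) geometric p-values.

\begin{theorem}\label{thm:sharp}
Let $\eps$ be as in \eqref{eq:law}.
\begin{itemize}
\item[(i)] For all $n\ge2$ and $0<\rho<1$, both $\mathcal E(n,\rho)$ and $\mathcal W(n,\rho)$ lie between $c\min(1,\eps)$ and $C\min(1,\eps)$.
\item[(ii)] If $n\to\infty$ and $\rho\to1$, at any relative speed, then $\mathcal E(n,\rho)/\eps\to\sqrt{3/(2\pi)}$.
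\item[(iii)] If $\rho\to0$ and $\eps\to0$, then $\mathcal E(n,\rho)/\eps\to2/(3\sqrt{2\pi})$.
\end{itemize}
All the lower bounds are attained by i.i.d.\ geometric p-values. Those for $\mathcal E$ in (i) and (ii) remain true if the $x_\alpha$ are replaced by arbitrary nonrandom critical values.
\end{theorem}

For nearly continuous p-values, the gamma calibration of $S_n$ is thus asymptotically minimax, including the constant. This holds even among critical values computed from the exact null distribution.

\begin{corollary}\label{cor:cons}
As $n\to\infty$, the size tends to the nominal level uniformly over $\mathcal P(n,\rho_n)$ and over all levels if and only if $n\rho_n/\log^2n\to\infty$.
\end{corollary}

The geometric p-values also show that the power of $L$ in Theorem \ref{thm:size} cannot be lowered.

\begin{proposition}\label{prop:tail}
Consider the mean-value case for i.i.d.\ geometric p-values with $h$ fixed. If $L=\log(e/\alpha)\to\infty$ and $L=o(n)$, then
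\[
\log\frac{\P(S\ge x_\alpha)}\alpha\sim\frac{h\coth(h/2)-2\rho}{6\sqrt{n\rho}}\,(2L)^{3/2}.
\]
\end{proposition}

The numerator is positive because $h\coth(h/2)>2$. In this range, the ratio of the size to $\alpha$ tends to one exactly when $L=o(n^{1/3})$, and it tends to infinity when $L/n^{1/3}\to\infty$.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates $\sqrt n\,\eps$ for the binomial p-values studied in \citep{CW23}, using the rounded variances in Table 1 of that paper. The entries describe the worst case among p-values with the same variance ratio, and are not simulated error rates. They vary by a factor of more than one hundred, so the number of p-values alone says little about the guaranteed accuracy.

\begin{table}[h]
\caption{The coefficient $\sqrt n\,\eps$ for left-tailed binomial p-values}\label{tab}
\begin{tabular}{lccccccccc}
\hline
Trials&\multicolumn{3}{c}{5}&\multicolumn{3}{c}{10}&\multicolumn{3}{c}{20}\\
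Success probability&0.01&0.1&0.5&0.01&0.1&0.5&0.01&0.1&0.5\\\hline
$\Var(\ddot Z)=4\rho$&0.20&1.61&3.61&0.38&2.53&3.83&0.73&3.37&3.92\\
$\sqrt n\,\eps$&17&2.3&0.36&10&1.1&0.22&5.7&0.51&0.15\\\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The procedure of \citep{CW23} is well founded, although the exact optimality claimed for it does not hold. Its null distribution is asymptotically the closest gamma distribution, and its worst-case error in size has the smallest order that any critical values for $S_n$ can achieve.

When $w$ is bounded away from zero, the order of our upper bounds follows from classical methods and a truncation at height $\ell$. The additional work goes into the factor $w$, which must be obtained for unequal summands and with no relation between $w$ and $n$, and into the exact constants.

The finite-sample constants $C$ and $c$ have not been made numerical, so the bounds do not certify the size of a particular test. We also have not determined the limit of $\sqrt n\,\mathcal E(n,\rho)$ at a fixed $\rho$. Independence is used throughout.

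\begin{appendix}
\section{Proofs}\label{sec:proofs}

\subsection{Results used from the literature}

\emph{Smoothing} \citep{Vaaler}; see also \citep{Prawitz}. Let $F,G$ be distribution functions with finite means and characteristic functions $f,\gamma$. If $G$ has a density bounded by $m$, then for every $T>0$,
\begin{equation}\label{eq:smooth}
\sup_x|F(x)-G(x)|\le\frac{\pi m}T+\frac1{2\pi}\int_{-T}^T|f(t)-\gamma(t)|\Big(\frac1{|t|}+\frac\pi T\Big)dt .
\end{equation}
The constants matter below, so we recall their origin. Vaaler gives a function $V$ with $|\mathrm{sgn}(y)-V(y)|\le J(y)=(\sin\pi y)^2/(\pi y)^2$. The Fourier transforms of $V'/2$ and $J$ take values in $[0,1]$ and vanish outside $[-2\pi,2\pi]$, and $\int J=1$. Integrating $\frac12(1+V\pm J)(T(y-x)/(2\pi))$ against $dF(y)-dG(y)$ gives \eqref{eq:smooth}.

\emph{Normal approximation} \citep[Theorem 4.1]{Rio}. For independent centered $\xi_j$ with total variance $\sigma^2$,
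\begin{equation}\label{eq:rio}
W_2^2\Big(\sum_j\xi_j,\mathcal N(0,\sigma^2)\Big)\le C\sigma^{-2}\sum_j\E\xi_j^4 .
\end{equation}

\emph{A transport inequality.} Let $X,X'\ge0$ have distribution functions $F,G$, where $G$ has a positive density $g$ on $(0,\infty)$. For $a\ge0$,
\begin{equation}\label{eq:peyre}
W_2^2(X\vee a,X'\vee a)\le4\int_a^\infty\frac{(F-G)^2}g\,dx .
\end{equation}
This is the bound $W_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu')}$ of \citep[Theorem 1]{Peyre}, followed by integration by parts and the Cauchy--Schwarz inequality.

\emph{Gamma distributions.} The median of a gamma distribution is below its mean. If the shape is at least $1$, the mean is $m$ and the standard deviation is $s$, then the density is log-concave, is at most $1/s$, and is at least $c/s$ on $[m,m+s]$. Its maximum is asymptotic to $1/(s\sqrt{2\pi})$ as the shape tends to infinity. Finally, a log-concave law on $\mathbb R$ with unit variance satisfies the Poincar\'e inequality $\Var(\varphi)\le12\,\E(\varphi'^2)$ \citep{Bobkov}.

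\subsection{Proof of Theorem \ref{thm:proj}}

\begin{proof}
Couple $X$ and $Y$ monotonically. Both have second moment $m_2=\sigma^2(k+1)$. Put $t=\E(XY)/m_2=1-d^2/\{2(k+1)\}$, which is positive. Then $tY\in\cF$ and
\[
W_2^2(X,tY)=m_2(1-t^2)=\sigma^2d^2\Big(1-\frac{d^2}{4(k+1)}\Big).
\]
This is the upper bound. For a minimizer $Y^*$, optimality in the scale gives $\E\{(X-Y^*)Y^*\}=0$ under the monotone coupling, and the last assertion follows.

For the lower bound, let $Q_k$, $\Psi_k$ and $p_k$ be the quantile function, distribution function and density of the standardized gamma law with shape $k$. We first show that
\begin{equation}\label{eq:Qk}
\|\partial_kQ_k\|_{L^2(0,1)}\le Ck^{-3/2}\qquad(k\ge6).
\end{equation}
With $v=1+y/\sqrt k$, direct differentiation gives
\[
s_k(y):=\partial_k\log p_k(y)=\Big(\log v-\frac{v-v^{-1}}2\Big)-\frac1{2kv}+\log k-\frac{\Gamma'(k)}{\Gamma(k)} .
\]
The density vanishes to order $k-1$ at its left endpoint, so we may differentiate under the integral sign. Thus $\int s_kp_k=0$ and $\partial_k\Psi_k(y)=\int_{-\infty}^ys_kp_k$. The term in parentheses vanishes at $v=1$ and has derivative $-(v-1)^2/(2v^2)$, so its modulus is at most $|v-1|^3/(2v)$. Under $p_k$ we have $v\sim\Gam(k,1/k)$. Hence $\E(v-1)^{12}\le Ck^{-6}$, $\E v^{-4}\le C$ and $\Var(1/v)\le C/k$, which give $\int s_k^2p_k\le Ck^{-3}$.

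If $\varphi'$ is continuous with compact support, the Poincar\'e inequality yields
\[
\Big|\int\varphi'\,\partial_k\Psi_k\Big|=\Big|\int\varphi s_kp_k\Big|\le Ck^{-3/2}\Big(\int\varphi'^2p_k\Big)^{1/2}.
\]
By duality, $\int(\partial_k\Psi_k)^2/p_k\le Ck^{-3}$. This is \eqref{eq:Qk}, because $\partial_kQ_k=-(\partial_k\Psi_k/p_k)\circ Q_k$.

We may assume $d\le1/10$ and $k\ge12$, since otherwise the bound is trivial for large $C$. Let $Q$ be the standardized quantile function of $X$, so that $\|Q-Q_k\|=d$. If $Y'\in\cF$ has mean $\mu'$, standard deviation $\sigma'$ and shape $k'$, then
\[
\frac{W_2^2(X,Y')}{\sigma^2}=a^2+\frac{\sigma'}\sigma\|Q-Q_{k'}\|^2,\qquad
a=\frac{\{(\mu'-\mu)^2+(\sigma'-\sigma)^2\}^{1/2}}{\sigma}.
\]
Only the case $a\le d$ needs attention. Then $|\mu'/\mu-1|\le a$ and $|\sigma'/\sigma-1|\le a$, so $k'\ge k/2$ and $|k'-k|\le Cak$. By \eqref{eq:Qk}, $\|Q_k-Q_{k'}\|\le Ca/\sqrt k$. Therefore
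\[
\frac{W_2^2(X,Y')}{\sigma^2}\ge d^2+a^2-ad\Big(d+\frac C{\sqrt k}\Big)\ge d^2\Big\{1-\frac14\Big(d+\frac C{\sqrt k}\Big)^2\Big\}.\qedhere
\]
\end{proof}

\subsection{Auxiliary lemmas}

From now on we assume \eqref{eq:A} and $w>0$; if $w=0$, then $S$ and $Y$ have the same law. Write $Y=\sum_jY_j$ with i.i.d.\ $Y_j\sim\Gam(k/n,\beta)$. The variables $S,Y,X_j,Y_j$ have distribution functions $F,G,F_j,G_0$ and moment generating functions $M,N,M_j,N_0$, respectively. In particular $N(z)=(1-\beta z)^{-k}$. Put $\xi_j=X_j-\E X_j$.

Under the monotone coupling, \eqref{eq:A} gives $0\le X_j\le E+1$, so $w_j^2\le3$. The mean and the standard deviation of $X_j$ differ from $1$ by at most $w_j$. Hence $|\mu/n-1|\le w$ and $|\sqrt\rho-1|\le w$. We can therefore fix an absolute constant $w_*>0$ such that
\begin{equation}\label{eq:near}
w\le w_*\quad\Longrightarrow\quad\max\{|\beta-1|,\,|k/n-1|,\,|\rho-1|\}\le Cw\le1/20 .
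\end{equation}

The first lemma compares $M$ and $N$ near the origin. Note that $w\ell\sigma^2=\eps\sigma^3$.

\begin{lemma}\label{lem:cum}
We have $\beta\le C\ell$ and $\sum_j\E\xi_j^4\le C\ell^2\sigma^2$. There is an absolute constant $c_0\in(0,1/8]$ such that $r=c_0/\ell$ satisfies $\beta r\le1/6$ and $M=Ne^\Lambda$ on $|z|\le2r$. Here $\Lambda$ is analytic and real on the real axis, $\Lambda(0)=\Lambda'(0)=\Lambda''(0)=0$, and on this disc
\[
|\Lambda''|\le\sigma^2/4,\qquad|\Lambda'''|\le Cw\ell\sigma^2,\qquad|\Lambda^{(4)}|\le Cw\ell^2\sigma^2 .
\]
In the mean-value case with $w\le w_*$, we also have $|\Lambda'''|\le Cw^{3/2}\sigma^2$.
\end{lemma}

\begin{proof}
For $\tau>0$, \eqref{eq:A} gives $\sigma^2\le\sum_j\E X_j^2\le\tau\mu+Cne^{-\tau/2}$. Since $ne^{-\ell}\le\sigma^2$, the last term is at most $\sigma^2/2$ when $\tau$ is $2\ell$ plus a large constant. Thus $\beta\le2\tau\le C\ell$. Splitting at $|\xi_j|=2\ell$ gives
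\begin{equation}\label{eq:bern}
\sum_j\E\big(\xi_j^2e^{|\xi_j|/(4\ell)}\big)\le e^{1/2}\sigma^2+e^{-\ell}\sum_j\E\big(\xi_j^2e^{3|\xi_j|/4}\big)\le C\sigma^2,
\end{equation}
and the bound on the fourth moments follows.

Choose $R=c/\ell\le1/(8\ell)$ so that $\beta R\le1/6$ and both $M_j(z)$ and $\E e^{z\xi_j}$ are within $1/2$ of $1$ for $|z|\le R$. On this disc define $\Lambda=\sum_j\log M_j+k\log(1-\beta z)$. It vanishes to third order at $0$ because two moments are matched. We claim that
\begin{equation}\label{eq:Lam}
|\Lambda(z)|\le Cw\sigma^2/\ell^2\qquad(|z|\le R).
\end{equation}
By \eqref{eq:bern}, $|\sum_j\log M_j(z)-\mu z|\le C\sigma^2|z|^2$. Also $|k\log(1-\beta z)+\mu z|\le\sigma^2|z|^2$. This proves \eqref{eq:Lam} when $w>w_*$.

When $w\le w_*$, put $D_j=X_j-E$ under the monotone coupling. Then
\[
|M_j(z)-(1-z)^{-1}|\le C\,\E(|D_j|e^{E/8})\le Cw_j .
\]
By \eqref{eq:near}, $|k\log(1-\beta z)-n\log(1-z)|\le Cnw$. Hence $|\Lambda|\le Cnw$, which is again \eqref{eq:Lam}. Cauchy's estimates now bound $\Lambda'''$ and $\Lambda^{(4)}$ on $|z|\le R/2$. The bound on $\Lambda''$ follows by integration if $c_0$ is small, since $w\le\sqrt3$.

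In the mean-value case $\E(D_j\mid X_j)=0$. Taylor's formula about $X_j$ and H\"older's inequality give
\[
|M_j(z)-(1-z)^{-1}|\le C\,\E(D_j^2e^{E/8})\le C(\E D_j^2)^{3/4}\{\E(D_j^2e^{E/2})\}^{1/4}\le Cw_j^{3/2}.
\]
By \eqref{eq:mv}, $\beta-1$ and $k/n-1$ are $O(w^2)$. Thus $|\Lambda|\le Cnw^{3/2}$, and Cauchy's estimate applies again.
\end{proof}

The second lemma converts the Wasserstein distance into a weighted $L^2$ distance. An unweighted inequality of this kind is Theorem 8 of \citep{Peyre}.

\begin{lemma}\label{lem:L2}
Let $w\le w_*$, $H_j=F_j-G_0$ and $b_j=(\int_0^\infty H_j^2e^{x/\beta}dx)^{1/2}$. Then
\[
\sum_jb_j^2\le Cnw^2,\qquad\sum_jW_2^2(X_j,Y_j)\le Cnw^2,\qquad\int_0^\infty|H_j|e^{x/(2\beta)}dx\le Cb_j^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $F_E(x)=1-e^{-x}$. Under the monotone coupling, the events $\{X_j>x\}$ and $\{E>x\}$ say that the uniform variable $e^{-E}$ is below $1-F_j(x)$ and $e^{-x}$, respectively. Hence
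\[
(F_j(x)-F_E(x))^2=2\,\E\big[(e^{-E}-e^{-x})(\mathbf 1\{X_j>x\}-\mathbf 1\{E>x\})\big],
\]
and the variable in brackets is nonnegative. Since $D_j=X_j-E\le1$, integration gives
\begin{equation}\label{eq:ident}
\int_0^\infty(F_j-F_E)^2e^xdx=2\,\E(e^{D_j}-1-D_j)\le2w_j^2 .
\end{equation}
Also $|F_j-F_E|\le e^{1-x}$, so the same integral with the weight $e^{3x/2}$ is at most $2e^2$. Put $s=\max(0,1/\beta-1)$, so that $s\le Cw$ and $s<1/2$. By H\"older's inequality,
\[
\frac1n\sum_j\int_0^\infty(F_j-F_E)^2e^{(1+s)x}dx\le(2w^2)^{1-2s}(2e^2)^{2s}\le Cw^2,
\]
because $w^{-Cw}$ is bounded.

For shape and scale in $[0.95,1.05]$, the derivatives of the gamma density in these parameters are bounded in modulus by $Cx^{-1/2}e^{-0.9x}$. Thus $|G_0-F_E|\le Cwe^{-0.9x}$ by \eqref{eq:near}, and the first assertion follows. The same estimate and \eqref{eq:peyre} with $a=0$ give $W_2(Y_j,E)\le Cw$, which proves the second. For the third, note that $|H_j|\le Ce^{-0.9x}$ and $1/\beta\le1.06$. Hence $|H_j|e^{x/(2\beta)}\le C(H_j^2e^{x/\beta})^{1/4}e^{-x/10}$, and H\"older's inequality applies.
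\end{proof}

The third lemma uses Cram\'er's exponential tilting. For real $\theta$, put $dF^\theta=e^{\theta y}dF/M(\theta)$ and $dG^\theta=e^{\theta y}dG/N(\theta)$. Then $G^\theta$ is $\Gam(k,\beta/(1-\beta\theta))$.

\begin{lemma}\label{lem:tilt}
Let $n\ge2$, $k\ge1$, $|\theta|\le r$ and $u=1+\sigma|\theta|$. Then $\sup|F^\theta-G^\theta|\le C\eps u^2$. Moreover, let $I=[x,\infty)$ if $\theta\ge0$ and $I=(-\infty,x]$ if $\theta<0$, and put $B=\int_Ie^{-\theta(y-x)}dG^\theta(y)\le1$. Then $\P(Y\in I)=N(\theta)e^{-\theta x}B$ and
\begin{equation}\label{eq:untilt}
|\P(S\in I)-\P(Y\in I)|\le C\eps\,N(\theta)\,e^{|\Lambda(\theta)|-\theta x}\,(u^3B+u^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $z=\theta+it$, $f_j(t)=M_j(z)/M_j(\theta)$ and $\gamma_0(t)=N_0(z)/N_0(\theta)$. The characteristic functions of $F^\theta$ and $G^\theta$ are $f=\prod_jf_j$ and $\gamma=\gamma_0^n$. The density of $G^\theta$ is at most $C/\sigma$.

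\emph{Low frequencies.} Let $|t|\le r$. Since $\beta r\le1/6$,
\[
|\gamma(t)|=\{1+\beta^2t^2/(1-\beta\theta)^2\}^{-k/2}\le e^{-\sigma^2t^2/3}.
\]
We have $f=\gamma\exp\{\Lambda(z)-\Lambda(\theta)\}$. The real part of the exponent is at most $\sigma^2t^2/8$, because $\Lambda'(\theta)$ is real and $|\Lambda''|\le\sigma^2/4$. The bound on $\Lambda'''$ therefore gives
\begin{equation}\label{eq:low}
|f(t)-\gamma(t)|\le C\eps\sigma^3|t|(|\theta|+|t|)^2e^{-\sigma^2t^2/5},\qquad
\int_{-r}^r\frac{|f-\gamma|}{|t|}dt\le C\eps u^2 .
\end{equation}
If $w>w_*$, then \eqref{eq:smooth} with $T=r$ proves the first assertion.

\emph{High frequencies.} Let $w\le w_*$, so that $r\ge c$. By \eqref{eq:near}, $|\gamma_0(t)|\le(1+t^2/2)^{-0.47}$. Thus $\|\gamma_0\|_{L^2(\mathbb R)}\le C$, and $|\gamma_0(t)|\le q$ for $|t|\ge r$, where $q<1$ is an absolute constant.

Put $\hat H_j(z)=\int e^{zx}H_j(x)dx$, so that $M_j(z)-N_0(z)=-z\hat H_j(z)$. Then
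\[
\delta_j(t):=f_j(t)-\gamma_0(t)=\frac{\theta\hat H_j(\theta)\gamma_0(t)-z\hat H_j(z)}{M_j(\theta)} .
\]
Jensen's inequality gives $M_j(\theta)\ge c$. The Cauchy--Schwarz inequality gives $|\hat H_j(z)|\le Cb_j$, and Plancherel's identity gives $\int|\hat H_j(\theta+it)|^2dt\le2\pi b_j^2$. Since $|\theta|\le r$, it follows that
\begin{equation}\label{eq:delta}
\sup_{|t|\ge r}\frac{|\delta_j(t)|}{|t|}\le Cb_j,\qquad
\int_{|t|\ge r}\frac{|\delta_j(t)|^2}{t^2}dt\le Cb_j^2 .
\end{equation}

We claim that, for $T\le2/w$ and $\kappa>0$, the condition
\begin{equation}\label{eq:gap}
\sum_j(1-|f_j(t)|)\ge\kappa n\qquad(r\le|t|\le T)
\end{equation}
implies
\begin{equation}\label{eq:high}
\int_{r\le|t|\le T}\frac{|f-\gamma|}{|t|}dt\le Cn^2we^{-c\kappa n}.
\end{equation}
Telescoping twice gives
\[
f-\gamma=\sum_j\delta_j\gamma_0\cdot\gamma_0^{n-2}+\sum_{i<j}\delta_i\delta_j\cdot f_1\cdots f_{i-1}\gamma_0^{n-i-1}.
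\]
In each term, the $n-2$ factors after the dot correspond to distinct indices $m$. The modulus of the factor with index $m$ is at most $\max(|f_m|,q)\le1-(1-q)(1-|f_m|)$. By \eqref{eq:gap}, their product has modulus at most $e^{2-(1-q)\kappa n}$. On $r\le|t|\le T$, \eqref{eq:delta} and the Cauchy--Schwarz inequality give
\[
\int\frac{|\delta_j\gamma_0|}{|t|}dt\le Cb_j,\qquad\int\frac{|\delta_i\delta_j|}{|t|}dt\le CTb_ib_j .
\]
As $\sum_jb_j\le Cnw$ by Lemma \ref{lem:L2}, the claim follows.

By \eqref{eq:delta}, $\sum_j(1-|f_j(t)|)\ge n(1-q-C|t|w)$ for $|t|\ge r$. Hence \eqref{eq:gap} holds with $\kappa=(1-q)/2$ and $T=c_1/w$, for a small absolute constant $c_1$. With this $T$, inequalities \eqref{eq:smooth}, \eqref{eq:low} and \eqref{eq:high} prove the first assertion, because $\eps\asymp w/\sqrt n$.

\emph{Removing the tilt.} Define $A$ as $B$, with $F^\theta$ in place of $G^\theta$. The function $\mathbf 1_I(y)e^{-\theta(y-x)}$ has total variation at most $2$, so $|A-B|\le C\eps u^2$. By the definition of the tilted laws, $\P(S\in I)=N(\theta)e^{\Lambda(\theta)-\theta x}A$ and $\P(Y\in I)=N(\theta)e^{-\theta x}B$. Since $|\Lambda(\theta)|\le C\eps u^3$, we obtain \eqref{eq:untilt}.
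\end{proof}

\subsection{Proof of Theorem \ref{thm:W}}

\begin{proof}
The second assertion follows from the first and Theorem \ref{thm:proj}, since $w\le\sqrt3$ and $1/k=\beta^2/\sigma^2\le C\ell^2/\sigma^2$. We prove the first.

By \eqref{eq:rio} and Lemma \ref{lem:cum}, $W_2(S,\mathcal N(\mu,\sigma^2))\le C\ell$. Split $Y$ into $m$ i.i.d.\ gamma variables. As $m\to\infty$, the sum of their fourth central moments tends to $6k\beta^4$, so \eqref{eq:rio} gives $W_2(Y,\mathcal N(\mu,\sigma^2))\le C\beta\le C\ell$. This settles the case where $w$ exceeds any fixed constant. We may thus assume that $w$ is below a small absolute constant, and in particular $w\le w_*$. Lemma \ref{lem:L2} then settles $n\le3$, so let $n\ge4$.

Put $x(\theta)=\mu/(1-2\beta\theta)$ and $x_\pm=x(\pm r)$, and let $g$ be the density of $Y$. The quantile formula for $W_2$ and \eqref{eq:peyre} give
\[
W_2(S,Y)\le W_2(S\wedge x_-,Y\wedge x_-)+2\Big(\int_{x_-}^\infty\frac{(F-G)^2}g\,dx\Big)^{1/2}.
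\]
We treat the left tail, the interval $[x_-,x_+]$ and the right tail in turn.

\emph{Left tail.} Take independent, optimally coupled pairs $(X_j,Y_j)$. With $s=\beta r\le1/6$,
\[
\log\{e^{rx_-}N(-r)\}=k\Big\{\frac s{1+2s}-\log(1+s)\Big\}\le-ks^2=-\sigma^2r^2 .
\]
Also $|\Lambda(-r)|\le\sigma^2r^2/8$, and $M_j(-r)$ and $N_0(-r)$ are at least $c$. By Chernoff's bound, each of the events $\{S-X_j<x_-\}$ and $\{Y-Y_j<x_-\}$ has probability at most $Ce^{-cn}$. Their union is independent of $(X_j,Y_j)$ and contains $\{S\wedge Y<x_-\}$. Hence
\begin{align*}
\E(S\wedge x_--Y\wedge x_-)^2&\le n\sum_j\E\big[(X_j-Y_j)^2\mathbf 1\{S\wedge Y<x_-\}\big]\\
&\le Cn^2w^2e^{-cn}\le Cw^2 .
\end{align*}

\emph{Central part.} Let $x=x(\theta)$ with $|\theta|\le r$. This point is the mean of $G^{2\theta}$, so $g(x)\ge c\,\sigma^{-1}N(2\theta)e^{-2\theta x}$. Furthermore,
\[
\frac{N(\theta)^2}{N(2\theta)}=\Big\{1-\Big(\frac{\beta\theta}{1-\beta\theta}\Big)^2\Big\}^k\le e^{-\sigma^2\theta^2/2},\qquad2|\Lambda(\theta)|\le\frac{\sigma^2\theta^2}4,
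\]
and $0<x'(\theta)\le C\sigma^2$. The left side of \eqref{eq:untilt} equals $|F(x)-G(x)|$ for almost every $x$. Therefore
\[
\int_{x_-}^{x_+}\frac{(F-G)^2}g\,dx\le C\eps^2\sigma^3\int_{-r}^r(1+\sigma|\theta|)^6e^{-\sigma^2\theta^2/4}d\theta\le C\eps^2\sigma^2\le Cw^2 .
\]

\emph{Right tail.} For $x\ge x_+$, the substitution $y=(1-2\beta\theta)x/\beta$ gives
\begin{align}
\int_r^{1/(2\beta)}(1-2\beta\theta)^{k-2}e^{2\theta x}d\theta
&=\frac{\P\{\Gam(k-1,1)\le(1-2\beta r)x/\beta\}}{2(k-1)\beta^2g(x)}\notag\\
&\ge\frac1{4\sigma^2g(x)},\label{eq:mix}
\end{align}
because $(1-2\beta r)x/\beta\ge k$ exceeds the median of $\Gam(k-1,1)$.

Let $0\le\theta\le1/(2\beta)$. Since $N_0(\theta)\ge1$, Lemma \ref{lem:L2} gives $M_j(\theta)\le N_0(\theta)\exp(Cb_j^{1/2})$, and $\sum_jb_j^{1/2}\le Cn\sqrt w$. The function $F-G$ is the sum over $j$ of the convolutions of $H_j$ with the law of $\sum_{i<j}X_i+\sum_{i>j}Y_i$. By Minkowski's inequality,
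\[
\int(F-G)^2e^{2\theta x}dx\le\Big(\sum_jb_j\Big)^2N(\theta)^2e^{Cn\sqrt w}\le Cn^2w^2N(\theta)^2e^{Cn\sqrt w}.
\]
For $r\le\theta\le1/(2\beta)$ we have
\[
(1-2\beta\theta)^{k-2}N(\theta)^2\le16\,e^{-(k-2)\beta^2\theta^2}\le16\,e^{-cn},
\]
since $k-2\ge0.45n$. Together with \eqref{eq:mix}, these bounds give
\[
\int_{x_+}^\infty\frac{(F-G)^2}g\,dx\le Cn^3w^2\exp(Cn\sqrt w-cn).
\]
This is at most $Cw^2$ once $w$ is below a small absolute constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}

\begin{proof}
If $k<1$, then $w>w_*$ by \eqref{eq:near}, and $1<\beta/\sigma\le C\eps$. In this case (i) is trivial and the hypothesis of (ii) fails for small $c$. So let $k\ge1$. Part (i) is Lemma \ref{lem:tilt} with $\theta=0$.

For (ii), if $x_\alpha\le\mu$, then $\alpha\ge\P(Y\ge\mu)\ge c$ and (i) suffices. Otherwise define $\theta\in(0,1/\beta)$ by $x_\alpha=\mu/(1-\beta\theta)$. With $s=\beta\theta$, Chernoff's bound gives
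\[
\log\frac1\alpha\ge k\Big\{\frac s{1-s}+\log(1-s)\Big\}\ge\frac{ks^2}2=\frac{\sigma^2\theta^2}2 .
\]
If $w\le w_*$, this gives $\theta^2\ell^2\le Cn^{-1}\log(1/\alpha)$. If $w>w_*$, it gives $\theta\ell\le\sqrt{2L}\,\eps/w_*$. In either case $\theta\le r$, provided the constant in the hypothesis is small.

We also have $u=1+\sigma\theta\le C\sqrt L$, so $|\Lambda(\theta)|\le C\eps L^{3/2}\le C$. Since $x_\alpha$ is the mean of $G^\theta$, the density of $G^\theta$ is at least $c/\sigma$ on $[x_\alpha,x_\alpha+\sigma]$. Hence $B\ge c/u$. Dividing \eqref{eq:untilt} by $\alpha=N(\theta)e^{-\theta x_\alpha}B$ bounds the relative error by $C\eps u^3\le C\eps L^{3/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Here $f$, $f_j$ and $\gamma$ are the characteristic functions in the proof of Lemma \ref{lem:tilt} with $\theta=0$. For a fixed summand distribution, the lattice and skewness terms below are those of Esseen's expansion \citep{Esseen}. We derive them directly because the distributions vary with $n$. Lattice lower bounds for $W_2$ are also known for normal targets; see \citep{Zhai}.

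\begin{proof}[Proof of part (i)]
The upper bounds follow from Theorems \ref{thm:W} and \ref{thm:size}, together with $\Delta\le1$ and $W_2(S,Y)\le\sqrt2\,\sigma$.

For the lower bounds take i.i.d.\ geometric p-values with $\rho(h)=\rho$. By \eqref{eq:rhoh},
\begin{equation}\label{eq:h}
\frac h{w\ell}\to\sqrt{12}\quad(\rho\to1),\qquad\frac h{w\ell}\to1\quad(\rho\to0).
\end{equation}
By continuity, $h/\sigma\asymp\eps$ for all $n$ and $\rho$. The sum $S$ lies on a lattice of span $h$. By Chebyshev's inequality it has an atom $x$ of mass at least $\frac34(1+4\sigma/h)^{-1}\ge c\min(1,\eps)$. No critical value gives a size strictly between $\P(S>x)$ and $\P(S\ge x)$. At the level midway between them, every critical value errs by at least $\P(S=x)/2$. This proves the bound for $\mathcal E$.

Let $Y'\in\cF$ have mean $\mu'$ and standard deviation $\sigma'$. Then $W_2^2(S,Y')\ge(n-\mu')^2+(\sigma-\sigma')^2$, which is at least $\sigma^2/4$ if $\sigma'\le\sigma/2$. If the shape of $Y'$ is below $1$, then $\sigma'>\mu'$ and the bound is at least $(n-\sigma)^2/2\ge c\sigma^2$, because $\sigma\le\sqrt n$ and $n\ge2$.

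In the remaining case the density of $Y'$ is unimodal and at most $2/\sigma$. Its sum over any translate of $h\mathbb Z$ is therefore at most $m=1/h+2/\sigma$. With probability at least $1/2$, the variable $Y'$ is at distance at least $1/(4m)$ from the lattice carrying $S$. Thus $W_2(S,Y')\ge c\min(h,\sigma)$ in all cases, which proves the bound for $\mathcal W$.
\end{proof}

In the rest of the proof we take an arbitrary sequence of configurations in the stated regime and fix $\eta\in(0,1)$. In both regimes $n$, $k$ and $\sigma r$ tend to infinity, $\eps\to0$, and $\sup g\sim1/(\sigma\sqrt{2\pi})$.

\begin{proof}[Proof of the upper bound in (ii)]
We apply \eqref{eq:smooth} with $T=(1-\eta)\pi/(\sqrt3\,w)\le2/w$. Condition \eqref{eq:gap} has already been checked for $r\le|t|\le c_1/w$. Let $c_1/w\le|t|\le T$, so that $|t|\to\infty$ uniformly.

Write $\langle y\rangle$ for the distance from $y$ to $2\pi\mathbb Z$, and let $a_j$ be an argument of $f_j(t)$. Then
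\[
1-|f_j(t)|=\E\{1-\cos(tX_j-a_j)\}\ge\frac2{\pi^2}\E\langle tX_j-a_j\rangle^2 .
\]
The density of $tE$ modulo $2\pi$ is at least $e^{-2\pi/|t|}/(2\pi)$. Hence $\E\langle tE-a_j\rangle^2\ge e^{-2\pi/|t|}\pi^2/3$. Since $\langle\cdot\rangle$ is $1$-Lipschitz, Minkowski's inequality gives, for small $w$,
\[
\Big(\frac1n\sum_j\E\langle tX_j-a_j\rangle^2\Big)^{1/2}\ge\frac\pi{\sqrt3}e^{-\pi/|t|}-|t|w\ge\frac{\pi\eta}{2\sqrt3}.
\]
Thus \eqref{eq:gap} holds up to $T$ with $\kappa=\min\{(1-q)/2,\eta^2/6\}$.

By \eqref{eq:high}, the frequencies $r\le|t|\le T$ contribute $o(\eps)$. The last assertion of Lemma \ref{lem:cum} improves \eqref{eq:low} by a factor $C\sqrt w$, so the frequencies $|t|\le r$ also contribute $o(\eps)$. As $\ell\to1$,
\[
\Delta\le\frac{\pi\sup g}T+o(\eps)=\Big\{\frac1{1-\eta}\sqrt{\frac3{2\pi}}+o(1)\Big\}\eps .
\]
Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in (iii)]
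Here $\ell\to\infty$ and $\eps\sim\ell/\sigma$. Put $\tau=(1+\eta)\ell$. By \eqref{eq:A} and $ne^{-\ell}\le\sigma^2$,
\begin{equation}\label{eq:trunc}
\sum_j\E\big[X_j^3\mathbf 1\{X_j>\tau\}\big]\le Cn\tau^3e^{-\tau}=o(\sigma^2).
\end{equation}
Since $\xi_j=X_j-1$ and $\Lambda'''(0)=\sum_j\E\xi_j^3-2\rho\sigma^2$, the number $\lambda=\Lambda'''(0)/(\ell\sigma^2)$ satisfies $|\lambda|\le1+\eta+o(1)$. For fixed $s$ and $t=s/\sigma$, Lemma \ref{lem:cum} gives
\begin{equation}\label{eq:expand}
\eps^{-1}e^{-it\mu}\{f(t)-\gamma(t)\}=-\frac{i\lambda}6s^3e^{-s^2/2}+o(1).
\end{equation}
By \eqref{eq:low}, the left side is dominated by $C|s|^3e^{-s^2/5}$ on $|t|\le r$.

Take $T=2\pi/\{(1+2\eta)\ell\}$ in \eqref{eq:smooth}. By dominated convergence, the frequencies $|t|\le r$ contribute $\{|\lambda|/(6\sqrt{2\pi})+o(1)\}\eps$; the part with the weight $\pi/T$ is only $O(\eps^2)$.

Since $T\tau$ is a constant below $2\pi$, we have $1-\cos y\ge c_\eta y^2$ for $|y|\le T\tau$. Let $X_j'$ be an independent copy of $X_j$, and note that $|X_j-X_j'|\le X_j\vee X_j'$. For $|t|\le T$, \eqref{eq:trunc} gives
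\[
\sum_j(1-|f_j(t)|^2)\ge c_\eta t^2\sum_j\E\big[(X_j-X_j')^2\mathbf 1\{|X_j-X_j'|\le\tau\}\big]=(2-o(1))c_\eta\sigma^2t^2 .
\]
Thus eventually $|f(t)|\le e^{-c_\eta\sigma^2t^2/2}$ on $|t|\le T$. Also $|\gamma(t)|\le e^{-\sigma^2t^2/4}$ there, because $\beta T\to0$. As $\sigma r\asymp1/\eps$, the frequencies $r\le|t|\le T$ contribute $o(\eps)$. Altogether,
\[
\Delta\le\Big\{\frac{1+2\eta}2+\frac{1+\eta}6+o(1)\Big\}\frac\eps{\sqrt{2\pi}},
\]
and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in (ii) and (iii)]
Take i.i.d.\ geometric p-values, and let $x$ be a point of the lattice of $S$ with $|x-\mu|\le h$. In both regimes $h/\sigma\to0$. The geometric characteristic function satisfies
\[
|f_j(t)|^{-2}=1+4\rho h^{-2}\sin^2(ht/2).
\]
Write $s=\sigma t$ and let $n\ge4$. Then
\begin{equation}\label{eq:dom}
|f(t)|\le(1+s^2/\pi^2)^{-2}\quad(|t|\le\pi/h),\qquad|\gamma(t)|\le(1+s^2/4)^{-2}\quad(t\in\mathbb R).
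\end{equation}
By \eqref{eq:low}, $e^{-itx}f(t)\to e^{-s^2/2}$ for fixed $s$. Lattice inversion and dominated convergence give
\begin{equation}\label{eq:atom}
\P(S=x)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{-itx}f(t)\,dt\sim\frac h{\sigma\sqrt{2\pi}} .
\end{equation}
In regime (ii), \eqref{eq:h} shows that half of this atom is asymptotic to $\sqrt{3/(2\pi)}\,\eps$. As in part (i), this is a lower bound for all choices of critical values.

In regime (iii), the third cumulant of $X_j$ is $\rho h\coth(h/2)$ and $h\sim\ell$, so $\lambda\to1$. For an integer $m$ we have $\int_{-\pi}^\pi\sin(my)\cot(y/2)\,dy=2\pi\,\mathrm{sgn}(m)$. This identity and the usual inversion formula give
\begin{align*}
F(x)-\tfrac12\P(S=x)&=\frac12-\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\mathrm{Im}\{e^{-itx}f(t)\}\,\frac h2\cot\frac{ht}2\,dt,\\
G(x)&=\frac12-\frac1{2\pi}\int_{\mathbb R}\mathrm{Im}\{e^{-itx}\gamma(t)\}\,\frac{dt}t .
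\end{align*}
On $|t|\le\pi/h$ we have $|\frac h2\cot\frac{ht}2-\frac1t|\le Ch^2|t|$, and eventually $r\le\pi/h$. By \eqref{eq:dom}, replacing the first kernel by $1/t$ and restricting both integrals to $|t|\le r$ changes them by $O(\eps^2)$. Now \eqref{eq:expand} and dominated convergence show that
\[
F(x)-\tfrac12\P(S=x)-G(x)\sim\frac\eps{2\pi}\int_{\mathbb R}\frac{s^2}6e^{-s^2/2}ds=\frac\eps{6\sqrt{2\pi}} .
\]
Adding half of \eqref{eq:atom} gives $F(x)-G(x)\sim2\eps/(3\sqrt{2\pi})$.
\end{proof}

\noindent\textbf{Remark.} The bounds and limits for $\mathcal E$ and $\mathcal W$ also hold if only p-values with finitely many values are allowed. Replace $K$ by $K\wedge m$. The variance ratio is continuous in $h$ and tends to $\rho(h)$ as $m\to\infty$. For large $m$ it therefore equals $\rho(h)$ at some span $h_m$, with $h_m\to h$. The corresponding sums converge to $S$ in $L^2$ and have the same matched gamma distribution. Under this convergence $W_2(S,\cF)$ is continuous and $\Delta$ is lower semicontinuous.

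\subsection{Proof of Corollary \ref{cor:cons}}

\begin{proof}
By Theorem \ref{thm:sharp}(i), uniform convergence is equivalent to $\eps\to0$. If $n\rho_n/\log^2n\to\infty$, then eventually $\ell\le\log(en)$, so $\eps\to0$. If $n\rho_n=O(\log^2n)$ along a subsequence, then along it $w\to1$ and eventually $\ell\ge\frac12\log n$. In that case $\eps$ stays bounded away from zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}

\begin{proof}
We use Cram\'er's theorem \citep[Chapter VIII]{Petrov}. Consider i.i.d.\ variables with standardized third cumulant $\kappa_3$ and a moment generating function that is finite near zero. Let $y\to\infty$ with $y=o(\sqrt n)$. The probability that their standardized sum is at least $y$ equals
\[
\{1-\Phi(y)\}\exp\Big\{\frac{\kappa_3y^3}{6\sqrt n}+O\Big(\frac{y^4}n+\frac y{\sqrt n}\Big)\Big\}.
\]
Take $y=(x_\alpha-\mu)/\sigma$, which tends to infinity. The Chernoff bound in the proof of Theorem \ref{thm:size} gives $y=o(\sqrt n)$. The expansion for $Y=\sum_jY_j$ then gives $y^2\sim2L$. The standardized third cumulants of $X_j$ and $Y_j$ are $h\coth(h/2)/\sqrt\rho$ and $2\sqrt\rho$. Dividing the expansion for $S$ by that for $Y$ proves the assertion, since both remainder terms are $o(y^3/\sqrt n)$.
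\end{proof}

\end{appendix}

\end{document}
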